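\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\len}{\operatorname{len}}

\title{Decentralized SGD with Arbitrary Gossip Schedules:\\ Deterministic Exact Averaging in $\widetilde O(n^{3/2})$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of decentralized SGD depends on how fast the nodes can average their data. When $n$ nodes meet in pairs, in an order they do not control, and exchange short messages, the published worst-case bounds for averaging are quadratic in $n$, up to logarithmic factors. We study schedules that are arbitrary, except that they connect the nodes once per \emph{epoch}. They may be chosen with full knowledge of the data and of the algorithm. We give a \emph{deterministic} protocol that computes the \emph{exact} sum of the inputs in $O(n^{3/2}\log^4 n)$ epochs, with $O(\log^4 n)$ bits per interaction. It yields a quantized SGD method whose non-convex rate after $T$ epochs is $O(1/\sqrt{nT})+\widetilde O(n^{3/2}/T)$ on every such schedule, with no dependence on gradient norms or data heterogeneity. The protocol runs many tentative load-balancing processes at once, and then commits to one whose progress it can certify. The same tools give deterministic all-to-all dissemination in $O(n^{7/4})$ epochs.
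\end{abstract}

\section{Introduction}

In decentralized optimization, $n$ nodes minimize the average of their local objectives by talking to one another, without a coordinator~\cite{tsitsiklis,lian}. The lightest form of such communication is \emph{gossip}, in which only two nodes interact at a time. Nadiradze, Sabour, Davies, Li and Alistarh~\cite{swarm} showed that SGD converges under gossip even with quantized messages and local steps. Their analysis, like most others, needs the pairs to be drawn at random from a fixed graph.

In an asynchronous system, the order of interactions is set by machine speeds and link availability, and these may depend on the data. The classical assumption covering this case goes back to Tsitsiklis~\cite{tsitsiklis}. Time is divided into epochs, and the pairs that meet within an epoch form a connected graph. One value can then be spread to all nodes in $n$ epochs.

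Averaging $n$ values has appeared to be much harder. Repeated pairwise averaging takes about $n^2$ epochs~\cite{noot}, and so does spreading the inputs one at a time~\cite{klo}. Network coding saves only polylogarithmic factors when messages are short~\cite{hk}. Olshevsky and Tsitsiklis~\cite{ot} proved that $n^2$ is optimal for smooth update rules with one number of state, and asked how much more memory can help. On a fixed graph, it gives linear time~\cite{olshevsky}, but that method needs the graph to stay fixed.

\paragraph{Our Contribution.} We show that the exact average can be computed \emph{deterministically} in $\widetilde O(n^{3/2})$ epochs, on \emph{every} schedule, with polylogarithmically many bits per interaction. Using this protocol inside SGD gives a method, \emph{PledgeSGD}, whose iterates do not depend on the schedule at all.

The protocol first moves the sum of the inputs onto about $n^{2/3}$ nodes, and then disseminates what these nodes hold. The first part is the difficult one. If the collecting nodes are fixed in advance, a hostile schedule can keep them away from everyone else. We therefore run about $n^{1/3}$ collection processes at once, each with its own collectors. In these processes, nodes only \emph{pledge} their mass. A schedule can defeat some of the processes, but not all of them. The nodes then find a process whose progress they can certify, carry out its pledges, and start again.

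A short message cannot describe the state of so many processes, so two nodes must locate a process on which they differ. This is easy with random hashing, and impossible for a deterministic protocol in the worst case. We show that a fixed table of hash functions is good enough: on every schedule, it fails at most once per change in the nodes' states. Our potential functions bound the number of these changes.

The result does not close the problem, since the lower bound we know is only $\Omega(n)$. The protocol also needs identifiers, an epoch counter and polynomial memory, and its constants are large.

\paragraph{Related Work.} Decentralized SGD on changing graphs is usually analyzed through a mixing parameter~\cite{koloskova,huangyuan}. The resulting mixing time is of order $n^2$ epochs on the worst connected schedules. Randomized sketches give an approximate average in linear time, but their size is polynomial in the inverse accuracy~\cite{moskaoyama,charronbost}.

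The closest work is on dynamic networks. Kuhn, Lynch and Oshman~\cite{klo} compute any function of the inputs in $O(n^2)$ rounds with logarithmic messages; see~\cite{dlv} for a recent account of exact counting. Haeupler and Karger~\cite{hk} improve this to $O(n^2/\log n)$ with randomization. Both papers use a broadcast model, and their algorithms also run in ours. Appendix~\ref{sec:comparison} compares the models and the bounds.

Several of our ingredients have known sources. Sampling from the symmetric difference of two nodes' sets was proposed by Dutta et al.~\cite{dutta}. Gathering items at one node before broadcasting them is from~\cite{hk}. So is the idea of derandomizing by a union bound over short records of an execution. Moving packets from higher to lower stacks is the Slide protocol of Afek et al.~\cite{slide}, and our assignment of collectors is a disperser~\cite{sipser}. Quadratic potentials are standard in load balancing, and are also used in~\cite{noot,swarm}. Our main additions are the pledge processes, the certified choice among them, and the amortized comparison bound that makes them deterministic.

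\section{Preliminaries}

\paragraph{The Distributed System Model.} There are $n\ge2$ nodes with identifiers $1,\dots,n$, and they all know $n$. A \emph{schedule} is a sequence of interactions between two nodes, divided into consecutive \emph{epochs}. We assume only that the pairs interacting in each epoch form a connected graph on all $n$ nodes. Nodes know the number of the current epoch, but nothing about future interactions.

An interaction is atomic. The two nodes run a two-party protocol, and we count the bits sent in both directions. If a pair meets several times in one epoch, only its first meeting is used. Local computation is not charged.

To \emph{flood} a value, both nodes keep the larger of their two values at each interaction. Each epoch brings the maximum to at least one new node, so all nodes know it after $n$ epochs.

\paragraph{Stochastic Optimization.} The objective is $f=\frac1n\sum_i f_i$ on $\R^d$. All nodes start from $x_0$, where $f(x_0)-\inf f\le\Delta$ for some $\Delta>0$. In each epoch, node $i$ can draw $m\ge1$ stochastic gradients $\widetilde g_i$ of $f_i$. These are unbiased, and independent across nodes and draws. We use the following assumptions.
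\begin{enumerate}
\item \textbf{Smoothness}: $\nabla f$ is $L$-Lipschitz.
\item \textbf{Bounded Variance}: $\E\|\widetilde g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.
\item \textbf{Finite Heterogeneity}: $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$ for all $x$.
\end{enumerate}
The third assumption is used only to bound the number of digits in a gradient.

\paragraph{Comparison Procedure.} Let $U$ be a finite universe. A \emph{target rule} declares some pairs $(S,S')$ of distinct subsets of $U$ to be \emph{admissible}. For each admissible pair, it marks at least half of the elements of $S\triangle S'$ as \emph{targets}. A comparison protocol takes $S$ and $S'$, held by two nodes, and gives both nodes the same list of elements of $U$. It \emph{fails} if the pair is admissible and the list contains no target.

\begin{lemma}[Amortized Comparison]\label{lem:compare}
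Fix a constant $c$, a universe with $|U|\le n^c$, and a target rule. There are deterministic comparison protocols $\Pi_{t,u,v}$, for $1\le t\le n^c$ and $u<v$, which use $O(\log^3 n)$ bits, return $O(\log n)$ elements, and have the following property.

Let every node hold a subset of $U$, initially empty. An \emph{update} inserts or deletes one element at one node. A \emph{call} runs some $\Pi_{t,u,v}$ on the current sets of $u$ and $v$. In every finite sequence of updates and calls that uses each protocol at most once, the number of failed calls is at most the number of updates.
\end{lemma}

\begin{proof}
Let $Q=n|U|+n^{c+2}$ and $\pi=1/(9Q^2)$. We first use shared randomness. Order $U$ uniformly at random, and find the first element of $S\triangle S'$ by binary search on prefixes. Test each pair of prefixes for equality with $O(\log n)$ random parities. Repeat this $\lceil\log_2(2/\pi)\rceil$ times.

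On an admissible pair, the first elements under these orders are independent and uniform in $S\triangle S'$. They all miss the targets with probability at most $\pi/2$. With enough parities, some equality test errs with probability at most $\pi/2$. So the protocol fails with probability at most $\pi$, and it uses $O(\log^3n)$ bits.

Now fix independent random strings for all triples $(t,u,v)$. Suppose that some sequence violates the claim, and write down its updates and failed calls in order. This is a word of some length $\ell\ge1$ over an alphabet of at most $Q$ letters, and more than $\ell/2$ of its letters are distinct calls. The word determines the inputs of all these calls. For a fixed word, they therefore all fail with probability at most $\pi^{\ell/2}$. A violation thus exists with probability at most
\[
\sum_{\ell\ge1}Q^\ell\pi^{\ell/2}=\sum_{\ell\ge1}3^{-\ell}=\frac12 .
\]
Some choice of the strings has no violation.
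\end{proof}

The strings depend only on $n$, the universe and the rule. A violating word has length at most $2n^{c+2}$, so every node can find the first valid choice by exhaustive search. Below, nodes $u$ and $v$ \emph{compare} their sets in epoch $t$ of a routine by calling $\Pi_{t,u,v}$. The initial contents of the sets count as updates.

\section{The PledgeSGD Algorithm}\label{sec:alg}

We first describe three routines for moving \emph{items}, which are strings of $O(\log n)$ bits. We then give the summation protocol and the SGD step.

\paragraph{Gathering.} Each node holds a set of items. In an interaction of \textsc{Gather}, the nodes compare their sets. All pairs of distinct sets are admissible, and all elements of the symmetric difference are targets. If some listed item lies in exactly one of the two sets, the first such item is copied to the other set.

\paragraph{Broadcasting.} \textsc{Broadcast}$(k)$ sends $k\le n$ items from one source to all nodes. The items are the coefficients of a polynomial $\varphi$ of degree less than $k$, over a large enough field of size $n^{O(1)}$. A \emph{symbol} is a pair $(\alpha,\varphi(\alpha))$.

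A node that knows $\varphi$ is \emph{complete}, and has height $h_v=D$, where $D=8\lceil k^{2/3}\rceil$. Any other node keeps the set of all symbols it has received, and a stack containing some of them. Its height $h_v$ is the size of its stack. Sets and stacks start empty.
\begin{itemize}
\item If only $u$ is complete, it sends $v$ a symbol whose evaluation point encodes the triple $(t,u,v)$, and so is used only once. If $h_v\le D-2$, then $v$ also pushes this symbol onto its stack.
\item If neither node is complete, they perform one step of \textsc{Gather} on their sets. If their heights differ by at least $2$, one symbol also moves from the higher stack to the lower one.
\end{itemize}
A node that ends an interaction with at least $k$ symbols interpolates $\varphi$, discards its stack and becomes complete. The routine runs for $9nD$ epochs.

\paragraph{Disseminating.} \textsc{Disseminate}$(W)$ starts from at most $W\le n$ distinct items, held at arbitrary nodes. It repeats the following steps $\lceil2W^{1/4}\rceil+\lceil\log_2W\rceil+1$ times.
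\begin{enumerate}
\item Run a fresh \textsc{Gather} for $12n\lceil\sqrt W\rceil$ epochs on the items not yet broadcast.
\item Elect, by flooding, a node with the largest set.
\item That node broadcasts $\lceil W^{3/4}\rceil$ of its items, padding if it has fewer.
\end{enumerate}

\paragraph{Parameters and Colors.} Let $J=\lceil\log_2n\rceil+2$, and let $M$ be the largest power of two not exceeding $\max\{1,(n/J^2)^{1/3}\}$. Set
\[
H=128M,\qquad \Lambda=\log_2H+2,\qquad T_0=102\,J\Lambda MH^2,\qquad Z=\frac{MH}{768J^2}.
\]
Note that $T_0=O(n)$. There are $M$ \emph{colors}, and each node \emph{owns} at most $J$ of them. We fix the assignment so that
\begin{equation}\label{eq:colors}
\text{any $M$ nodes together own at least $M/2$ colors.}
\end{equation}
Such an assignment exists. If each node draws $J$ independent uniform colors, then \eqref{eq:colors} fails with probability at most $n^M2^M2^{-JM}\le2^{-M}$.

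\paragraph{Loads and Banks.} The inputs are integers in $\{0,\dots,n-1\}$. Longer inputs are split into base-$n$ digits, which are summed in parallel. Node $v$ has a \emph{load} $y_v$, initially its input, and a \emph{bank} $r_v$, initially zero. The protocol moves the loads into a small number of banks. It works in \emph{iterations}, each of which is given an upper bound $Y$ on the total load. An iteration consists of stages $j=0,\dots,J-1$, followed by a commit.

\paragraph{A Stage.} Stage $j$ counts load in \emph{chips} of value $\theta_j=Y/(2^{j+2}H)$. Node $v$ starts it with $b_v=\min\{4H,\lfloor y_v/\theta_j\rfloor\}$ chips, and is \emph{open} when $b_v\ge H$. For each color $c$, it has a \emph{pledge} $p_v(c)\in\{0,\dots,H\}$ and a \emph{claim} $z_v(c)$, both initially zero. If color $c$ is chosen, $v$ will pay $p_v(c)$ chips and receive $z_v(c)$ chips.

The owners of a color are its collectors. Whenever $v$ is open, owns $c$, and has $p_v(c)<H$, it immediately \emph{tops up}: it raises $p_v(c)$ to $H$, and raises $z_v(c)$ by the same amount.

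Nodes also keep rounded copies of their pledges. Regard every change of $p_v(c)$ as a sequence of unit steps. For each scale $q\in\{1,2,4,\dots,H\}$, let $q\,a_v^q(c)$ be the multiple of $q$ most recently visited by $p_v(c)$, and let
\[
S_v^q=\{(c,i):1\le i\le a_v^q(c)\}.
\]
Two such sets are admissible if their symmetric difference has at least $6M$ elements. The targets are the elements whose color occurs at least four times in the difference. At most $3M$ elements are not targets, so this is a target rule.

The stage lasts $T_0$ epochs. Each interaction has two steps, in this order.
\begin{enumerate}
\item \emph{Pledge step.} If both nodes are open, they compare $S_u^q$ with $S_v^q$ at every scale. They exchange their pledges for the listed colors, and select the listed color $c$ with the largest gap $\gamma=|p_u(c)-p_v(c)|$. They move $\lfloor\gamma/2\rfloor$ units from the larger pledge to the smaller one.
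\item \emph{Chip step.} If $b_u>H$ and $b_u\ge b_v+2$, one chip moves from $u$ to $v$, together with load $\theta_j$. The same rule applies with $u$ and $v$ exchanged.
\end{enumerate}
An open node stays open for the rest of the stage. At the end, each node saves its load, pledges and claims.

\paragraph{The Commit.} A claim is \emph{large} if $z_v(c)\ge Z$. After each stage, node $v$ creates the items $(v,c,i)$ for $1\le i\le\lfloor z_v(c)/Z\rfloor$, which we call \emph{vouchers}. The nodes run \textsc{Gather} on these for $12n$ epochs. A node that then holds $s$ vouchers of color $c$ makes a \emph{bid} of value $s\theta_jZ$ for the pair $(j,c)$.

After the last stage, the largest bid is flooded, with ties broken by $(j,c)$. If it is positive, the nodes commit to its pair. Each node restores the values it saved in stage $j$, and subtracts $\theta_jp_v(c)$ from its load. It adds $\theta_jz_v(c)$ to its bank if this claim is large, and to its load otherwise.

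\begin{algorithm}
\caption{Exact summation under an arbitrary schedule.}\label{alg:sum}
\begin{algorithmic}[1]
\For{$Y=4^J,\ 4^J/2,\ \dots,\ 2,\ 1$}
  \For{$\lceil1536J^2\sqrt n\,\rceil$ iterations}
    \For{$j=0$ \textbf{to} $J-1$}
      \State Run stage $j$, then gather its vouchers.
    \EndFor
    \State Flood the largest bid, and commit to it if it is positive.
  \EndFor
\EndFor
\State $W\gets\min\{n,\ (2J+1)\lceil12288J^2n/M\rceil\}$.
\State Run \textsc{Disseminate}$(W)$ on the items $(v,r_v)$ with $r_v>0$.
\State Output $\lceil\sum_vr_v\rceil$.
\end{algorithmic}
\end{algorithm}

\paragraph{The SGD Step.} Let $A$ be $n$ plus the number of epochs used by Algorithm~\ref{alg:sum}. Step $k$ of PledgeSGD takes $2A$ epochs. In the first $A$ epochs, node $i$ averages $mA$ stochastic gradients at $x_k$. It then rounds each coordinate to one of the two nearest multiples of $\delta$, independently and without bias, obtaining $\widehat g_i$.

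In the remaining epochs, the nodes flood the largest number of digits in a coordinate of any $\widehat g_i/\delta$. They then run Algorithm~\ref{alg:sum} in parallel on all digits of the positive and negative parts. Every node sets $x_{k+1}=x_k-\frac\eta n\sum_i\widehat g_i$.

\section{The Convergence of PledgeSGD}

The main result concerns the summation protocol.

\begin{theorem}\label{thm:sum}
On every schedule and every input, Algorithm~\ref{alg:sum} gives all nodes the exact sum of the inputs. It is deterministic, takes $O(n^{3/2}\log^4n)$ epochs, and uses $O(\log^4n)$ bits per interaction.
\end{theorem}

Thus $A=O(n^{3/2}\log^4n)$, and we obtain the following rate.

\begin{theorem}\label{thm:sgd}
Let $T\ge2A$, $R=\lfloor T/(2A)\rfloor$ and $\nu=\sigma^2/(nmA)$. Take $\eta=\min\{1/L,\sqrt{2\Delta/(L\nu R)}\}$ and $\delta=\sqrt{L\Delta/(dR)}$. On every schedule, even one that depends on the samples, PledgeSGD completes $R$ steps within $T$ epochs, and
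\[
\frac1R\sum_{k=0}^{R-1}\E\|\nabla f(x_k)\|^2\le\sqrt{\frac{32L\Delta\sigma^2}{nmT}}+\frac{12L\Delta A}{T}.
\]
In each step, the largest number of bits used by an interaction has expectation
\[
O\Big(d\log^3n\cdot\log\Big(ndT\Big(1+\frac{\sigma^2+\varsigma^2}{L\Delta}\Big)\Big)\Big).
\]
\end{theorem}

\paragraph{Discussion.} The first term is the rate of centralized SGD with $nmT$ samples~\cite{ghadimilan}, so the speedup is linear in both $n$ and $m$. The second term is the cost of the network. Quadratic-time averaging would make it $\widetilde O(n^2/T)$, and here it is $\widetilde O(n^{3/2}/T)$. With the other parameters fixed, the first term dominates after $\widetilde O(n^4)$ epochs instead of $\widetilde O(n^5)$. No bound on the second moment of the gradients is needed, and heterogeneity affects only the logarithm in the message size.

Theorem~\ref{thm:sum} is a statement about short messages. If $d$ is large compared to $n$ and an interaction may carry a whole vector, then coding headers fit into a message, and the methods of~\cite{hk} are faster. Theorem~\ref{thm:sgd} is of interest when the network is large compared to the dimension.

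\paragraph{Proof Overview.} We show that each iteration banks a $1/\widetilde O(\sqrt n)$ fraction of $Y$, as long as the total load is at least $Y/2$. There are three steps.

First, the schedule may surround loaded nodes with empty ones. The chip steps then spread the load over more nodes. This cannot happen in every stage, because there are only $n$ nodes. So in some stage, on average over its epochs, many open nodes lie in connected groups of at least $M$ nodes.

Second, by \eqref{eq:colors}, any $M$ of these nodes include a collector for half of the colors. Either the group has pledged much of its load, or its pledges vary steeply from node to node. Steep variation lowers a quadratic potential, so it cannot last for more than $\widetilde O(M^3)$ epochs. The rounded copies are needed here. A failed comparison at scale $q$ wastes $q$ units of progress, but Lemma~\ref{lem:compare} charges it to an update that itself required $q$ units of progress.

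Third, some node gathers roughly the square root of the number of vouchers, and a $1/M$ fraction of these share a color. Each voucher represents $\widetilde\Omega(M)$ full pledges, so the factor $M$ cancels.

Only large claims are banked, so $\widetilde O(n/M)=\widetilde O(n^{2/3})$ banks are used. Disseminating them takes $\widetilde O(n^{3/2})$ epochs. The full proofs are in Appendix~\ref{sec:analysis}.

\paragraph{Computing Other Functions.} The dissemination routine (Lemma~\ref{lem:disseminate}, with $W=n$) also gives a subquadratic bound for arbitrary functions of the inputs.

\begin{corollary}\label{cor:all}
There is a deterministic protocol, using $O(\log^3n)$ bits per interaction, by which all nodes learn all $n$ inputs of $O(\log n)$ bits in $O(n^{7/4})$ epochs, on every schedule.
\end{corollary}

\section{Conclusions and Future Work}

Exact averaging with short messages takes at most $\widetilde O(n^{3/2})$ epochs, with no randomness in either the schedule or the protocol. We do not know whether this exponent is optimal for deterministic protocols. Our method certifies the progress of only about $\sqrt n$ nodes per flood, and improving it would require larger certificates. It would also be useful to have explicit comparison protocols, to remove the epoch counter, and to learn whether polylogarithmic memory suffices.

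\appendix

\section{Detailed Analytical Comparison}\label{sec:comparison}

\subsection{Comparison with SwarmSGD}

SwarmSGD~\cite{swarm} needs no clock and stores only a constant number of models. Its guarantee assumes random interactions on a fixed graph and a bounded second moment. PledgeSGD removes both assumptions, but needs an epoch counter and more memory. Between exchanges, it accumulates gradients at a common point, whereas SwarmSGD moves its local models. Neither result contains the other.

\subsection{Comparison with Averaging in Dynamic Networks}

The table lists worst-case bounds for messages of polylogarithmic size.
\begin{center}
\begin{tabular}{llll}
\toprule
Method & Epochs & Output & Deterministic\\
\midrule
Load balancing~\cite{noot} & $O(n^2\log(1/\epsilon))$ & $\epsilon$-approximate & yes\\
Flooding~\cite{klo} & $n^2/\operatorname{polylog}n$ & exact & yes\\
Network coding~\cite{hk} & $n^2/\operatorname{polylog}n$ & exact & no\\
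Theorem~\ref{thm:sum} & $O(n^{3/2}\log^4n)$ & exact & yes\\
\bottomrule
\end{tabular}
\end{center}
In the model of~\cite{klo,hk}, a node sends one message per round without knowing who will hear it. Their algorithms run in our model by keeping each message fixed for an epoch. Our protocol uses two-way exchanges with a known partner, and we make no claim for their model. Faster algorithms are known when a connected subgraph of small diameter persists for many rounds~\cite{jahjayu}; we assume no such stability.

Every protocol needs $\Omega(n)$ epochs. On a path whose odd and even edges are activated in turn, information travels at most two edges per epoch.

\section{The Complete Analysis}\label{sec:analysis}

\subsection{A Technical Lemma on Connected Epochs}

States change during an epoch, so connectivity does not directly compare the nodes at a single time. The next lemma deals with this. Suppose that node states lie in a metric space. For an interaction $e$, let $\rho_e$ be the distance between the states of its two nodes just before it. Let $\var(v)$ be the total distance traveled by the state of $v$ during the epoch. The \emph{length} of a list of nodes is the sum of the distances between the end-of-epoch states of consecutive nodes.

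\begin{lemma}\label{lem:tour}
Let $F$ be a set of interactions in one epoch that forms a spanning tree on a node set $C$. Then $C$ can be listed with length at most $2\sum_{e\in F}\rho_e+2\sum_{v\in C}\var(v)$.
\end{lemma}

\begin{proof}
Replace each $v\in C$ by a path. Its vertices are the states of $v$ just before its interactions in $F$, in time order, followed by its final state. This path has length at most $\var(v)$. For each $e\in F$, join the two corresponding vertices by an edge of length $\rho_e$. The result is a tree, and a depth-first traversal uses each edge twice. List the nodes in the order in which their final states are first visited, and apply the triangle inequality.
\end{proof}

\subsection{Properties of Gathering and Broadcasting}

\begin{lemma}\label{lem:gather}
If \textsc{Gather} runs for $T$ epochs on $w\ge1$ distinct items, some node ends with at least $\min\{w/2,\sqrt{Tw/(12n)}\}$ items.
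\end{lemma}

\begin{proof}
Let $k$ be the largest final set size. The total number of insertions is $I\le nk$. An interaction between unequal sets causes an insertion or a failed call. By Lemma~\ref{lem:compare}, there are at most $2I$ such interactions.

Let $s_t$ be the number of distinct sets at the end of epoch $t$. Put distinct sets at distance $1$. Then any list of all nodes has length at least $s_t-1$, and the total variation over the run is at most $I$. Lemma~\ref{lem:tour} gives
\begin{equation}\label{eq:classes}
\sum_t(s_t-1)\le2\cdot2I+2I=6I.
\end{equation}
The sets cover all $w$ items, so $s_t\ge w/k$. If $k<w/2$, then $s_t-1\ge w/(2k)$, and so $Tw/(2k)\le6nk$.
\end{proof}

\begin{lemma}\label{lem:broadcast}
For $1\le k\le n$, all nodes are complete at the end of \textsc{Broadcast}$(k)$. The routine takes $O(nk^{2/3})$ epochs.
\end{lemma}

\begin{proof}
Call an incomplete node \emph{tall} if its height is at least $D/2$, and \emph{short} otherwise. We classify each epoch by the state at its end.

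\emph{Case 1: at least $D/8$ nodes are tall.} Let the state of an incomplete node be its set, and give all complete nodes one special state. A state changes only in an interaction that inserts a symbol into it. An interaction between unequal states causes an insertion or a failed call. So \eqref{eq:classes} still holds, now with $I\le n(k+1)\le2nk$.

All symbols in stacks are distinct, so the tall nodes know at least $D^2/16\ge4k^{4/3}$ symbols together. Each knows fewer than $k$. Counting the special state, we get $s_t-1\ge4k^{1/3}$. Hence there are at most $3nk^{2/3}$ epochs of this kind.

\emph{Case 2: fewer than $D/8$ nodes are tall, and some node is short.} Let $\Psi=\sum_v(D-h_v)^2\le nD^2$. An interaction with height gap $\gamma\ge2$ lowers $\Psi$ by at least $2(\gamma-1)$, and changes heights by at most $2$ in total. A completion raises one height by some $\gamma'\ge1$, and lowers $\Psi$ by $\gamma'^2$. So if $\Psi$ drops by $\psi$ in an epoch, the total variation of heights is at most $\psi$. The sum of $(\gamma-1)_+$ over the epoch's interactions is also at most $\psi$.

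Take a shortest path in the epoch's graph from the set of complete nodes to the set of short nodes. Its interior nodes are tall, so it has at most $D/8$ edges. The final height difference on an edge is at most its gap just before the interaction, plus the variation of its endpoints. Each node lies on at most two edges of the path. Therefore
\[
D/2\le(D/8+\psi)+2\psi .
\]
Thus $\psi\ge D/8$, and there are at most $8nD$ epochs of this kind.

\emph{Case 3: neither case applies.} Then fewer than $D/8$ nodes are incomplete. By connectivity, one of them gains a symbol in every later epoch, until none is left. So all nodes are complete at most $kD/8\le nD/8$ epochs after the first epoch of this kind.

The total is at most $3nk^{2/3}+8nD+1+nD/8\le9nD$.
\end{proof}

\begin{lemma}\label{lem:disseminate}
\textsc{Disseminate}$(W)$ delivers all items to all nodes in $O(nW^{3/4})$ epochs, with $O(\log^3n)$ bits per interaction.
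\end{lemma}

\begin{proof}
Suppose that $w\ge1$ items remain. Since $\sqrt w\,W^{1/4}\le W^{3/4}$, Lemmas~\ref{lem:gather} and~\ref{lem:broadcast} show that a repetition broadcasts at least $\min\{w/2,\sqrt w\,W^{1/4}\}$ of them. So it either halves $w$, or lowers $\sqrt w$ by at least $W^{1/4}/2$. The first can happen at most $\log_2W+1$ times, and the second at most $2W^{1/4}$ times. Each repetition takes $O(n\sqrt W)$ epochs. An interaction uses at most one comparison and $O(\log n)$ further bits.
\end{proof}

\subsection{Progress in One Iteration}

\begin{lemma}\label{lem:safe}
An iteration keeps all loads nonnegative and preserves $\sum_v(y_v+r_v)$. The amount it banks is at least the largest bid. Each single deposit into a bank is at least $YM/(12288J^2n)$.
\end{lemma}

\begin{proof}
Chip steps preserve the total load, and keep $y_v\ge\theta_jb_v$. Pledge steps and top-ups preserve $\sum_vp_v(c)=\sum_vz_v(c)$ for every $c$, so the commit preserves the total. A node with a positive pledge is open, so its saved load is at least $\theta_jH\ge\theta_jp_v(c)$.

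If $s$ distinct vouchers of color $c$ exist, the large claims of that color add up to at least $sZ$. This proves the second statement. Finally, $2^{j+2}\le2^{J+1}\le16n$, so a large claim has value at least $\theta_jZ\ge YZ/(16nH)=YM/(12288J^2n)$.
\end{proof}

For the rest of this subsection, fix an iteration whose total load lies in $[Y/2,Y]$. In stage $j$, write $K=2^{j+2}$ and $\theta=\theta_j$, so that $KH\theta=Y$. There are at most $KH$ chips. Open nodes stay open, so at most $K$ nodes are ever open in the stage. We always have $b_v\le4H$. Call $v$ \emph{rich} if $b_v\ge2H$.

\begin{lemma}\label{lem:rich}
There is a stage in which at least $K/(12J)$ nodes are rich at all times.
\end{lemma}

\begin{proof}
For $0\le j\le J$, let $E_j=\sum_v(y_v-Y/2^j)_+$, evaluated after the first $j$ stages. Then $E_0=0$, and $E_J\ge Y/2-nY/2^J\ge Y/4$.

Consider stage $j$, and let $y_v^0$ be the load of $v$ at its start. The difference $y_v-\theta b_v$ is constant during the stage, and is at most $\theta+(y_v^0-4H\theta)_+$. Let $X=\sum_v(b_v+1-2H)_+$. Since $4H\theta=Y/2^j$, the final value of $X$ satisfies
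\[
E_{j+1}\le E_j+\theta X .
\]
So some stage ends with $\theta X\ge Y/(4J)$, that is, with $X\ge KH/(4J)$. By convexity, chip steps never increase $X$, and this bound holds throughout the stage. Only rich nodes contribute to $X$, and each contributes at most $3H$.
\end{proof}

Fix such a stage. For its epoch $t$, define the \emph{open graph} as follows. Its vertices are the nodes that are open at the end of the epoch. Its edges are the interactions of the epoch whose two nodes were open just before interacting. Let $N_t$ be the number of vertices in components with at least $M$ vertices.

\begin{lemma}\label{lem:components}
$\sum_{t=1}^{T_0}N_t\ge T_0K/(24J)$.
\end{lemma}

\begin{proof}
Let $C$ be a component with fewer than $M$ vertices, one of which is rich at the end of the epoch. We claim that a chip moves to or from some node of $C$ during the epoch.

Suppose not. Then $b_u$ is constant during the epoch for every $u\in C$. An edge $uv$ of $C$ with $b_u>H$ must have $b_v\ge b_u-1$. Following paths from the rich node gives $b_u\ge2H-M>H$ throughout $C$. Since $|C|<M\le n$, some $u\in C$ interacts with a node $v\notin C$. This interaction is not an edge of the open graph, so $b_v<H$ just before it. A chip then moves from $u$ to $v$, a contradiction.

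Initially $\sum_vb_v^2\le4KH^2$, and each chip move lowers this sum by at least $2$. So there are at most $2KH^2$ chip moves in the stage. Each touches at most two components of its epoch. Summed over all epochs, the number of rich nodes in components of size less than $M$ is therefore at most $4KMH^2$. By Lemma~\ref{lem:rich}, and since $T_0\ge96JMH^2$,
\[
\sum_tN_t\ge\frac{T_0K}{12J}-4KMH^2\ge\frac{T_0K}{24J}.\qedhere
\]
\end{proof}

From now on, the state of $v$ is its pledge vector $p_v$, with the $\ell_1$ distance. Let $V$ be the total number of unit steps made by all pledges in the stage, including top-ups.

\begin{lemma}\label{lem:variation}
We have $V\le KMH^2$. The sum of $\rho_e$ over all edges $e$ of all the open graphs with $\rho_e\ge8M$ is at most $16M\Lambda V$.
\end{lemma}

\begin{proof}
Consider $\sum_v\sum_c(H-p_v(c))^2$, summed over the nodes that are ever open. It is initially at most $KMH^2$. Moving $s=\lfloor\gamma/2\rfloor$ units makes $2s$ unit steps, and lowers the potential by $2s(\gamma-s)\ge2s$. A top-up by $s$ lowers it by $s^2\ge s$. This bounds $V$.

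At scale $q$, we always have $|q\,a_v^q(c)-p_v(c)|<q$. Each change of $a_v^q(c)$ is a single update of $S_v^q$. It requires at least $q$ unit steps since the previous change, or since the start of the stage. So there are at most $V/q$ updates at this scale, and by Lemma~\ref{lem:compare}, at most $V/q$ failed calls.

Take an edge $e=uv$ with $\rho_e\ge8M$. Since $\rho_e\le MH$, there is a scale $q=q(e)$ with $8Mq\le\rho_e<16Mq$. Then
\[
|S_u^q\triangle S_v^q|=\|a_u^q-a_v^q\|_1\ge\rho_e/q-2M\ge6M,
\]
so the pair is admissible. If its comparison succeeds, the nodes find a color whose rounded values differ by at least $4$. The pledges for that color differ by more than $2q$, so the pledge step moves at least $q$ units.

The sum of $q(e)$ over edges whose comparison succeeds is thus at most $V$. The sum over the other edges is at most $q\cdot V/q=V$ for each of the $\Lambda-1$ scales. Hence $\sum_eq(e)\le\Lambda V$, and the claim follows.
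\end{proof}

\begin{lemma}\label{lem:pledges}
At the end of the stage, the total $P=\sum_v\|p_v\|_1$ is at least $KMH/(384J)$.
\end{lemma}

\begin{proof}
Fix an epoch $t$. Apply Lemma~\ref{lem:tour} to a spanning tree of each component of the open graph that has at least $M$ vertices. Let $\len_t$ be the total length of the resulting lists. These trees have at most $N_t$ edges. Separating the edges with $\rho_e<8M$ from the others, Lemma~\ref{lem:variation} gives
\begin{equation}\label{eq:upper}
\sum_t\len_t\le16M\sum_tN_t+32M\Lambda V+2V\le\frac H8\sum_tN_t+34\Lambda KM^2H^2 .
\end{equation}

Cut each list into blocks of $M$ consecutive nodes, discarding the remainder. This gives at least $N_t/(2M)$ blocks. Let $B$ be one of them. By \eqref{eq:colors} and the top-up rule, there are at least $M/2$ colors in which some node of $B$ has pledge $H$ at the end of the epoch. Apply the triangle inequality along the block in each of these colors, and sum. We get
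\[
\|p_v\|_1\ge MH/2-\len(B)\qquad\text{for every }v\in B.
\]
Average this over $v\in B$, and sum over the blocks. The total pledge never decreases, so it is at most $P$ at this time. Therefore
\begin{equation}\label{eq:lower}
P/M\ge N_tH/4-\len_t .
\end{equation}
Sum \eqref{eq:lower} over $t$, and use \eqref{eq:upper} and Lemma~\ref{lem:components}. Our parameters satisfy $34\Lambda M^2H^2=T_0H/(384J)$, so
\[
\frac{T_0P}{M}\ge\frac H8\sum_tN_t-34\Lambda KM^2H^2\ge\frac{T_0KH}{192J}-\frac{T_0KH}{384J}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:progress}
The iteration banks at least $Y/(3072J^2\sqrt n)$.
\end{lemma}

\begin{proof}
In the fixed stage, the claims add up to $P$, and at most $KJ$ of them are nonzero. By Lemma~\ref{lem:pledges}, the number of vouchers is at least
\[
P/Z-KJ\ge2KJ-KJ\ge K\ge4 .
\]
By Lemma~\ref{lem:gather}, some node gathers at least $\sqrt K$ vouchers, and at least $\sqrt K/M$ of these share a color. Since $K\le16n$, this node bids at least
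\[
\theta Z\frac{\sqrt K}{M}=\frac{Y}{768J^2\sqrt K}\ge\frac{Y}{3072J^2\sqrt n}.
\]
Lemma~\ref{lem:safe} completes the proof.
\end{proof}

\subsection{The Convergence of PledgeSGD}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
The total load is initially at most $n^2\le4^J$, and it never increases. Suppose that it is at most $Y$ when the iterations for $Y$ begin. By Lemma~\ref{lem:progress}, it is at most $Y/2$ when they end. So the final total load lies in $[0,1/2]$. By Lemma~\ref{lem:safe}, the loads and banks add up to the sum of the inputs. This sum is an integer, and hence equals $\lceil\sum_vr_v\rceil$.

Again by Lemma~\ref{lem:safe}, there are at most $12288J^2n/M$ deposits for each of the $2J+1$ values of $Y$. So at most $W=O(n^{2/3}\log^{11/3}n)$ banks are nonzero. All loads and banks are multiples of $1/(2^{J+1}H)$ and are at most $n^2$. Thus banks, and likewise vouchers and bids, have $O(\log n)$ bits. By Lemma~\ref{lem:disseminate}, all nodes learn the nonzero banks in $O(n^{3/2}\log^{11/4}n)$ epochs.

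There are $O(J^3\sqrt n)$ iterations, each taking $J(T_0+12n)+n=O(nJ)$ epochs. This gives the time bound. An interaction makes $O(\log n)$ comparisons and exchanges $O(\log^2n)$ further numbers of $O(\log n)$ bits, for a total of $O(\log^4n)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
By Theorem~\ref{thm:sum}, all nodes have the same iterates, and these are functions of the samples and the rounding alone. Given $x_k$, the vector $\frac1n\sum_i\widehat g_i$ has mean $\nabla f(x_k)$ and variance at most $\nu+d\delta^2$. We follow the standard argument of~\cite{ghadimilan}. By smoothness and $\eta\le1/L$,
\[
\E f(x_{k+1})\le\E f(x_k)-\frac\eta2\E\|\nabla f(x_k)\|^2+\frac{L\eta^2}2(\nu+d\delta^2).
\]
Summing over $k$ and substituting $\eta$ and $\delta$ gives
\begin{equation}\label{eq:rate}
\frac1R\sum_{k<R}\E\|\nabla f(x_k)\|^2\le\frac{2\Delta}{\eta R}+L\eta\nu+d\delta^2\le\frac{3L\Delta}R+\sqrt{\frac{8L\Delta\nu}R}.
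\end{equation}
The stated rate follows from $R\ge T/(4A)$.

It remains to count bits. By the second and third assumptions,
\[
\E\sum_i\|\widehat g_i/\delta\|^2\le\frac n{\delta^2}\Big(\E\|\nabla f(x_k)\|^2+\varsigma^2+\sigma^2+d\delta^2\Big).
\]
By \eqref{eq:rate}, $\E\|\nabla f(x_k)\|^2\le3L\Delta+\sqrt{8L\Delta\sigma^2R}$. So the right-hand side is bounded by a polynomial in $\xi=ndT(1+(\sigma^2+\varsigma^2)/(L\Delta))$. By Jensen's inequality, the largest number of base-$n$ digits in a coordinate has expectation $O(\log\xi/\log n)$. Each digit position requires $2d$ copies of Algorithm~\ref{alg:sum}, and each copy uses $O(\log^4n)$ bits per interaction.
\end{proof}

\end{document}
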